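# The exact range of the Bernstein–von Mises theorem in Cox's model with Riemann–Liouville priors

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider Cox's model with a bounded real covariate, finite follow-up and a bounded censoring density, with a Riemann–Liouville prior of regularity $\alpha$ on the log baseline hazard. When censoring is independent of the covariate, we prove that the Bernstein–von Mises theorem for the regression coefficient holds at every $\beta$-Hölder log-hazard if
$$\alpha<\min(3\beta+1/2,\ 2\beta+3/2).$$
The threshold is sharp. For every $\alpha$ above it, every nonzero coefficient and every smooth censoring law, we construct a $\beta$-Hölder log-hazard at which the posterior is not $\sqrt n$-consistent and credible intervals have coverage tending to zero along a subsequence. For integrated Brownian motion the critical Hölder exponent is $1/3$. The range is larger than smoothness of the least favourable direction alone can explain, because the leading term of the bias cancels. When censoring may depend on the covariate and this direction is $B$-Hölder with $B>1$, the threshold is $\alpha=\beta+B-1/2$.

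**Keywords** Semiparametric Bernstein–von Mises theorem, Cox model, Gaussian process priors, Posterior bias, Lower bounds

**Mathematics Subject Classification** 62G20 · 62N02 · 62F15

A prior that oversmooths a nuisance function can displace the marginal posterior of the parameter of interest. The Bernstein–von Mises (BVM) theorem requires this displacement to be $o(n^{-1/2})$. The usual sufficient condition bounds it by a product of two rates, one for estimating the nuisance and one for approximating the least favourable direction. For Gaussian priors this is condition **(E)** of Castillo [3].

Castillo applies his theorem to Cox's model, with a Riemann–Liouville prior of regularity $\alpha$ on a log-hazard of regularity $\beta$. Assuming that the least favourable direction is $2\beta/3$-Hölder, he obtains the BVM theorem for
$$3/2<\alpha<4\beta/3-1/2 \tag{1}$$
([3], Theorem 5). The treatment in [9], Chapter 12, rests on the same change of variables. Other priors for this model are studied by Kim [10] and by Ning and Castillo [12]. These works give sufficient conditions.

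Failure due to bias is understood mainly in other settings: curve alignment with conditionally conjugate priors [4], linear functionals in Gaussian sequence models [11], and density estimation with priors of random dimension [14, 5]. To our knowledge, the true boundary of the region (1) has not been determined.

We find this boundary. Under the regularity assumption of [3] it is the line $\alpha=5\beta/3-1/2$, as a product of rates suggests. Our main result concerns censoring that is independent of the covariate, where the product of rates gives the wrong answer. It suggests the boundary $\alpha=2\beta+1/2$, whereas the true one is
$$\alpha_c(\beta)=\min(3\beta+1/2,\ 2\beta+3/2).$$
In this case the least favourable direction is a function of the cumulative hazard. This makes the leading term of the bias the integral of a derivative. What remains is quadratic in the oscillations of the log-hazard when $\beta>1$, and cubic when $\beta<1$.

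The proof first reduces the question to a deterministic penalized likelihood problem, of the kind studied in [7]. The reduction uses integration by parts under the posterior and log-concavity, which are used for other BVM theorems by Rosa [15] and Brunel [2] respectively. The deterministic analysis draws on equivalent kernels [17] and paralinearization [1].

Section 1 states the reduction and Section 2 the thresholds. Proofs are in Sections 3 and 4, and Section 5 contains the analytic tools.

As in [3], $\mathscr C^\beta$ is the space of functions with $\lceil\beta\rceil-1$ bounded derivatives, the last of which is Hölder of order $\beta+1-\lceil\beta\rceil$. The Taylor polynomial of such a function has degree $\lceil\beta\rceil-1$. Integrals in time are over $[0,\tau]$ unless stated otherwise. Constants in $\lesssim$ do not depend on $n$. We set
$$s=\alpha+\tfrac12,\qquad \varepsilon=(n\Gamma(s)^2)^{-1/(2s)},\qquad \nu=\beta\wedge1,\qquad \omega=2\beta+1+\nu .$$
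Thus $\varepsilon^s\asymp n^{-1/2}$, and $\alpha<\alpha_c(\beta)$ means $s<\omega$.

## 1 Statement

### 1.1 Model and prior

The data $X^{(n)}$ are $n$ independent copies of $(T,\delta,Z)$, where $T=T^e\wedge T^c$ and $\delta=\mathbf 1\{T^e\le T^c\}$. Given $Z$, the event time $T^e$ and the censoring time $T^c$ are independent, and $T^e$ has hazard $e^{\theta_0Z}\lambda_0$. We write $r_0=\log\lambda_0$ and $\Lambda_0(t)=\int_0^t\lambda_0$.

**Design, condition (A).** The real variable $Z$ is bounded and not constant. The time $T^c$ lies in $[0,\tau]$ and $\mathbf P(T^c=\tau)>0$. The functions $\bar G_z(t)=\mathbf P(T^c\ge t\mid Z=z)$ are Lipschitz on $[0,\tau]$, uniformly in $z$.

**Prior, condition (P).** The prior is $\pi_\theta\otimes\pi_r$. The law $\pi_\theta$ has a bounded density that is continuous and positive at $\theta_0$. For some $\alpha>0$, $\pi_r$ is the law of
$$\int_0^t(t-x)^{\alpha-1/2}dW_x+\sum_{k=0}^{\lceil\alpha\rceil}N_kt^k,\qquad 0\le t\le\tau,$$
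where $W$ is a Brownian motion and the $N_k$ are standard normal, all independent. This is the prior of [3]. Its reproducing kernel Hilbert space is denoted by $\mathbb H$.

Both conditions are in force throughout. The log-likelihood is
$$\ell_n(\theta,r)=\sum_i\delta_i\{\theta Z_i+r(T_i)\}-n\int S^{(0)}_\theta e^r,\qquad S_\theta^{(j)}(t)=\frac1n\sum_i\mathbf 1_{T_i\ge t}Z_i^je^{\theta Z_i}.$$
The expectation of $S_\theta^{(j)}(t)$ is
$$M_\theta^{(j)}(t)=\mathbf E\big[Z^je^{\theta Z}\bar G_Z(t)\exp\{-e^{\theta_0Z}\Lambda_0(t)\}\big].\tag{2}$$
These functions are Lipschitz and $M^{(0)}_\theta$ is bounded away from zero, locally uniformly in $\theta$. Put
$$M=M^{(0)}_{\theta_0},\qquad w=M\lambda_0,\qquad \gamma_\theta=M^{(1)}_\theta/M^{(0)}_\theta,\qquad\gamma=\gamma_{\theta_0}.$$
Then $w$ is the sub-density of the observed events and $\gamma$ is the least favourable direction. The efficient information is $\tilde I=\int(M^{(2)}_{\theta_0}-\gamma^2M)\lambda_0>0$. Let
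$$\Delta_n=\frac1{\tilde I\sqrt n}\sum_i\Big[\delta_i\{Z_i-\gamma(T_i)\}-e^{\theta_0Z_i}\int_0^{T_i}(Z_i-\gamma)\lambda_0\Big].$$
We say that *the BVM theorem holds* if the total variation distance between the posterior of $\theta$ and $N(\theta_0+\Delta_n/\sqrt n,1/(n\tilde I))$ tends to zero in probability.

### 1.2 The centre of the posterior

Consider the profile of the penalized expected log-likelihood,
$$V_n(\theta)=\max_{r\in\mathbb H}\Big\{\theta\,\mathbf E(\delta Z)+\int(wr-M_\theta^{(0)}e^r)-\frac1{2n}\|r\|_{\mathbb H}^2\Big\}.$$
By strong concavity the maximum is attained at a unique $r_{n,\theta}$. We write $r_n=r_{n,\theta_0}$ and define the *bias*
$$b_n=\int\gamma u_n,\qquad u_n=M(\lambda_0-e^{r_n}).$$

**Theorem 1** *Let $\alpha>0$ and $r_0\in\mathscr C^\beta[0,\tau]$ for some $\beta>0$. For large $n$, the function $V_n$ has a unique maximizer $\theta_n$, and*
$$\theta_n-\theta_0=(1+o(1))\,b_n/\tilde I\to0 .$$
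*Moreover, in probability,*
$$\Big\|\Pi(\theta\in\cdot\mid X^{(n)})-N\Big(\theta_n+\frac{\Delta_n}{\sqrt n},\frac1{n\tilde I}\Big)\Big\|_{TV}\to0 .$$
*In particular, the BVM theorem holds if and only if $\sqrt n\,b_n\to0$.*

### 1.3 Consequences for credible intervals

Let $\Phi$ be the standard normal distribution function and $\mu_n=(n\tilde I)^{1/2}(\theta_n-\theta_0)$. By Theorem 1, the equal-tailed credible interval of level $2\Phi(z)-1$ has coverage
$$\Phi(z-\mu_n)-\Phi(-z-\mu_n)+o(1).$$
Along any subsequence on which $\sqrt n|b_n|\to\infty$, the coverage tends to zero and the posterior concentrates at distance $(1+o(1))|b_n|/\tilde I$ from $\theta_0$.

## 2 Applications

### 2.1 Censoring independent of the covariate

**Theorem 2** *Suppose that $\bar G_z=\bar G$ does not depend on $z$, and let $\beta>0$.*

*(i) For every $r_0\in\mathscr C^\beta[0,\tau]$ and $\alpha>0$,*
$$\theta_n-\theta_0=O\big(n^{-\omega/(2\alpha+1)}\big)+o(n^{-1/2}),\qquad \omega=\min(3\beta+1,2\beta+2).$$
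*Hence the BVM theorem holds if $\alpha<\alpha_c(\beta)$.*

*(ii) Suppose that $\theta_0\ne0$, $\bar G\in C^\infty[0,\tau]$, $\beta$ is not an integer and $\alpha\ge\alpha_c(\beta)$. For every $K>0$, the functions $r_0\in\mathscr C^\beta[0,\tau]$ such that*
$$\limsup_{n\to\infty}\ n^{\omega/(2\alpha+1)}|\theta_n-\theta_0|\ge K$$
*are dense in $C[0,\tau]$. The BVM theorem fails at each of them.*

When $\alpha>\alpha_c(\beta)$, these examples have $\sqrt n|b_n|\to\infty$ along a subsequence, so Section 1.3 applies. Such examples also exist for integer $\beta$, by applying (ii) with a slightly larger exponent.

The table gives the smoothness required by $k$-fold integrated Brownian motion.

| $k$ | $\alpha$ | By (1) | By a product of rates | Exact threshold |
|---|---|---|---|---|
| 1 | $3/2$ | not covered | $\beta>1/2$ | $\beta>1/3$ |
| 2 | $5/2$ | $\beta>9/4$ | $\beta>1$ | $\beta>2/3$ |
| 3 | $7/2$ | $\beta>3$ | $\beta>3/2$ | $\beta>1$ |
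| 4 | $9/2$ | $\beta>15/4$ | $\beta>2$ | $\beta>3/2$ |

### 2.2 Censoring depending on the covariate

Since $\gamma$ is always Lipschitz, only regularities $B\ge1$ need to be considered.

**Theorem 3** *(i) Let $\beta>0$ and $B\ge1$. If $r_0\in\mathscr C^\beta$, $\gamma\in\mathscr C^B$ and $\alpha<\beta+B-1/2$, then the BVM theorem holds.*

*(ii) Let $\beta>0$ and $B>1$ be non-integers, and let $\alpha\ge\beta+B-1/2$. There is a model with $r_0\in\mathscr C^\beta$ and $\gamma\in\mathscr C^B$ for which*
$$\limsup_{n\to\infty}\ n^{(\beta+B)/(2\alpha+1)}|\theta_n-\theta_0|>0,$$
*so that the BVM theorem fails. In this model $Z$ is uniform on $[-1,1]$, and the conditional censoring density is continuous and bounded away from zero.*

The hypotheses of [3], Theorem 5, correspond to $\beta>3/2$ and $B=2\beta/3$. Under them, (1) can therefore be enlarged to $0<\alpha<5\beta/3-1/2$, and the upper limit cannot be raised.

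### 2.3 Discussion and perspectives

*The cancellation.* The threshold in Theorem 3 has the same form as that for linear functionals in [11]. Under independent censoring $\gamma\in\mathscr C^{\beta+1}$, so Theorem 3(i) gives $\alpha<2\beta+1/2$. By Theorem 3(ii), no argument using only these two regularities can go further. Theorem 2 gains an additional $\beta\wedge1$ from the relation between $\gamma$ and $r_0$.

The closest precedent we know is [4], where the bias in curve alignment disappears for a suitably chosen series prior. Here the prior is not chosen to fit the model, and the cancellation removes only the leading term.

*The exponent $1/3$.* The following heuristic is not used in the proofs. Under independent censoring $\gamma'=ce^{r_0}$, where $c$ is smoother than $r_0$. For $\alpha=3/2$, a main part of the bias is $n^{-1}\int r_n''g''$ with $g'=ce^{r_n}$. Its apparently largest term is
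$$\frac1n\int ce^{r_n}r_n'r_n''\approx-\frac1{2n}\int ce^{r_n}(r_n')^3 .$$
As $r_n'$ has size $\varepsilon^{\beta-1}$, the right side has size $\varepsilon^{3\beta+1}$, to be compared with $n^{-1/2}\asymp\varepsilon^2$. A cubic term left by a similar cancellation produces the exponent $1/3$ in Onsager's problem on energy conservation for the Euler equations. Our two bounds are analogous to the commutator estimate of [6] and the example of nonzero energy flux in [8].

*Remaining questions.* Theorem 2 does not decide the boundary points $\alpha=\alpha_c(\beta)$ with $\beta$ an integer. We do not treat vector or time-dependent covariates.

## 3 Proof of Theorem 1

The maximizer $r_{n,\theta}$ is characterized by
$$\int\big(w-M^{(0)}_\theta e^{r_{n,\theta}}\big)\varphi=n^{-1}\langle r_{n,\theta},\varphi\rangle_{\mathbb H},\qquad\varphi\in\mathbb H.\tag{3}$$
In this section $\theta$ denotes an arbitrary deterministic sequence tending to $\theta_0$, and $\lambda=e^{r_{n,\theta}}$. Lemma 5(b), with $\sigma<\alpha\wedge\nu$, shows that $\lambda\to\lambda_0$ uniformly. Fix $\mu\in(1/2,1\wedge s)$. By (21) there is $g\in\mathbb H$ with
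$$\|\gamma_\theta-g\|_\infty+n^{-1/2}\|g\|_{\mathbb H}\lesssim\varepsilon^\mu.\tag{4}$$
The summands of $S^{(j)}_\theta$ form a bounded Donsker class, so $\|S_\theta^{(j)}-M_\theta^{(j)}\|_\infty=O_P(n^{-1/2})$. We may thus work on an event where $S^{(0)}_\theta\lambda$ lies between two positive constants.

### 3.1 The deterministic centre

The function $V_n$ is concave, and smooth by the implicit function theorem. We have $V_n'(\theta)=\mathbf E(\delta Z)-\int M_\theta^{(1)}\lambda$. Since $\mathbf E(\delta Z)=\int M^{(1)}_{\theta_0}\lambda_0$, this gives $V_n'(\theta_0)=b_n\to0$. Differentiating once more,
$$-V_n''(\theta)=\int(M_\theta^{(2)}-\gamma_\theta^2M_\theta^{(0)})\lambda+\min_{\varphi\in\mathbb H}\Big\{\int(\gamma_\theta-\varphi)^2M_\theta^{(0)}\lambda+\frac{\|\varphi\|^2_{\mathbb H}}n\Big\}.$$
By (4), this tends to $\tilde I$ along every sequence $\theta\to\theta_0$. The assertions about $\theta_n$ follow, and so does
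$$\sqrt n\,V_n'(\theta_n+h/\sqrt n)\to-\tilde Ih,\qquad h\in\mathbb R.\tag{5}$$

### 3.2 The posterior given $\theta$

For $\varphi\in\mathbb H$ and $v\sim\pi_r$, write $\langle\varphi,v\rangle_{\mathbb H}$ for the Paley–Wiener variable, which is $N(0,\|\varphi\|^2_{\mathbb H})$. By (3), almost surely,
$$\langle r_{n,\theta},v\rangle_{\mathbb H}=n\int(w-M^{(0)}_\theta\lambda)v .$$
The Cameron–Martin formula then shows that the posterior of $v=r-r_{n,\theta}$ given $\theta$ has $\pi_r$-density proportional to $e^{\xi(v)-\Psi(v)}$, where
$$\Psi(v)=n\int S_\theta^{(0)}\lambda\,(e^v-1-v),$$
$$\xi(v)=\sum_i\{l_i(v)-\mathbf El_i(v)\},\qquad l_i(v)=\delta_iv(T_i)-e^{\theta Z_i}\int_0^{T_i}\lambda v .$$
The linear term is exactly centred, whatever the size of the bias. Denote expectation under this posterior by $E_\theta$.

**Lemma 1** *We have*
$$E_\theta\|e^v-1\|_1=O_P\Big(\sqrt{\frac{\log n}{n\varepsilon}}\Big),\qquad E_\theta\langle g,v\rangle_{\mathbb H}=O_P\big(\varepsilon^{-1/2}\log n\big)\,\|g\|_{\mathbb H}.$$

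*Proof* The small ball estimate $-\log\pi_r(\|v\|_\infty\le x)\lesssim x^{-1/\alpha}$ holds as $x\to0$ ([3], Lemma 16, with $f_0=0$). On the symmetric set $\{\|v\|_\infty\le\varepsilon^\alpha\}$ we have $\Psi\lesssim1/\varepsilon$. As $\xi$ is odd, it follows that
$$\int e^{\xi-\Psi}d\pi_r\ge e^{-C/\varepsilon}.\tag{6}$$

Divide $[0,\tau]$ into $\lceil1/\varepsilon\rceil$ equal intervals. Let $\mathcal P$ be the $L^2$-projection onto piecewise polynomials of degree $\lceil\alpha\rceil$, and let $(e_k)$ be the local Legendre basis. We have $\mathbf El_1(v)^2\lesssim\|v\|_2^2$ and $|l_1(e_k)|\lesssim\varepsilon^{-1/2}$. Since $n\varepsilon$ is a positive power of $n$, Bernstein's inequality gives $\max_k|\xi(e_k)|=O_P(\sqrt{n\log n})$. Hence $\xi(\mathcal Pv)=\int\xi_1v$, where $\xi_1=\sum_k\xi(e_k)e_k$ satisfies
$$\|\xi_1\|_\infty=O_P\big(\sqrt{n\log n/\varepsilon}\big)=o_P(n).$$
For real $v$ and $|x|\le b$, one has $xv-b(e^v-1-v)\le x^2/b$. Therefore, uniformly in $v$,
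$$\xi(\mathcal Pv)\le\Psi(v)/2+O_P(\varepsilon^{-1}\log n).\tag{7}$$

The embedding $\mathbb H\subset B^\alpha_{\infty,\infty}$ (Section 5.2) and Whitney's inequality give $\|\varphi-\mathcal P\varphi\|_\infty\lesssim\varepsilon^\alpha\|\varphi\|_{\mathbb H}$. Equivalently, the prior variance of $(v-\mathcal Pv)(t)$ is $O(\varepsilon^{2\alpha})$, uniformly in $t$. Under $\pi_r$, the variable $\xi(v-\mathcal Pv)$ is centred Gaussian. By Fubini's theorem, its variance has expectation $O(n\varepsilon^{2\alpha})=O(1/\varepsilon)$ over the data.

Combining this with (6) and (7), for $\|\varphi\|_{\mathbb H}\le1$ we obtain
$$E_\theta\exp\big\{\Psi/2\pm\varepsilon^{-1/2}\langle\varphi,v\rangle_{\mathbb H}\big\}\le\exp\{O_P(\varepsilon^{-1}\log n)\}.$$
Jensen's inequality gives the second assertion, and also $E_\theta\Psi=O_P(\varepsilon^{-1}\log n)$. The first assertion follows from $|e^v-1|\lesssim(e^v-1-v)^{1/2}+(e^v-1-v)$. □

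### 3.3 The marginal score

Let $\mathcal L_n(\theta)=\int e^{\ell_n(\theta,r)}d\pi_r(r)$. Then
$$(\log\mathcal L_n)'(\theta)=\sum_i\delta_iZ_i-n\int S_\theta^{(1)}\lambda\,E_\theta e^v .$$
Gaussian integration by parts in the direction $g$ gives
$$E_\theta\langle g,v\rangle_{\mathbb H}=\xi(g)-n\int gS_\theta^{(0)}\lambda\,E_\theta(e^v-1).$$
Both differentiations are justified because $xe^{-x}$ is bounded on $[0,\infty)$ and linear functionals have all exponential moments under $\pi_r$. With $\mathbb G_n$ the empirical process, the two identities yield
$$\begin{aligned}\frac{(\log\mathcal L_n)'(\theta)}{\sqrt n}={}&\sqrt n\,V_n'(\theta)+\mathbb G_n\Big[\delta\{Z-g(T)\}-e^{\theta Z}\int_0^T(Z-g)\lambda\Big]\\&-\sqrt n\int(S_\theta^{(1)}-gS_\theta^{(0)})\lambda\,E_\theta(e^v-1)+\frac{E_\theta\langle g,v\rangle_{\mathbb H}}{\sqrt n}.\end{aligned}$$
The function in brackets is deterministic and converges uniformly to the efficient score. Its contribution is therefore $\tilde I\Delta_n+o_P(1)$. By (4), $\|S_\theta^{(1)}-gS_\theta^{(0)}\|_\infty=O_P(\varepsilon^\mu)$. By Lemma 1, the last two terms are $O_P(\varepsilon^{\mu-1/2}\log n)=o_P(1)$.

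Put $k_n(h)=\log\mathcal L_n(\theta_n+h/\sqrt n)-\log\mathcal L_n(\theta_n)$. In view of (5), we have proved that for each $h$
$$k_n'(h)=\tilde I(\Delta_n-h)+o_P(1).\tag{8}$$
The log-likelihood is jointly concave, so $k_n$ is concave by Prékopa's theorem [13]. To apply that theorem, truncate a series expansion of the prior and pass to the limit by uniform integrability.

Monotonicity of $k_n'$ makes (8) locally uniform in $h$. For a large fixed $R$, it also gives $k_n'\le-1$ on $[R,\infty)$ and $k_n'\ge1$ on $(-\infty,-R]$, with probability as close to one as desired. Hence
$$\int_{\mathbb R}\big|e^{k_n(h)}-e^{\tilde I(\Delta_nh-h^2/2)}\big|\,dh\to0$$
in probability. The density of $\pi_\theta$ is bounded, and is continuous and positive at $\theta_0=\lim\theta_n$. Multiplying by it and normalizing proves the theorem. □

## 4 Applications: proofs

By Theorem 1 it suffices to estimate $b_n$. We use the notation of Section 5. In particular, $\mathcal E$ is the penalty form, $\|\cdot\|_n$ is the associated energy norm, $A$ is the Fourier multiplier $|\xi|^{2s}$, and a subscript $\varepsilon$ denotes mollification. By (3), for every $g\in\mathbb H$,
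$$b_n=\int(\gamma-g)u_n+\mathcal E(r_n,g).\tag{9}$$

### 4.1 Proof of Theorem 3(i)

Since $B\ge1$ and $\beta+B>s$, we can choose positive $\beta'\le\beta$ and $B'\le B$ with $\beta'<\alpha$, $B'<s$ and $\beta'+B'>s$. Lemma 5(b), (21) and (9) give $b_n=O(\varepsilon^{\beta'+B'})=o(\varepsilon^s)$. □

### 4.2 Proof of Theorem 2(i)

By (2), independent censoring implies
$$\gamma=Q(\Lambda_0),\qquad Q(x)=\frac{\mathbf E[Z\exp(\theta_0Z-xe^{\theta_0Z})]}{\mathbf E[\exp(\theta_0Z-xe^{\theta_0Z})]}.$$
Thus $\gamma'=c\lambda_0$ with $c=Q'(\Lambda_0)$, and both $\gamma$ and $c$ belong to $\mathscr C^{\beta+1}$. The number $-Q'(x)$ is the covariance of $Z$ and $e^{\theta_0Z}$ under a tilted law. So $c$ never vanishes if $\theta_0\neq0$, while $\gamma$ is constant if $\theta_0=0$.

If $\theta_0=0$ or $s<2\beta+1$, Section 4.1 gives $b_n=o(\varepsilon^s)$. Assume from now on that $\theta_0\ne0$ and $s\ge2\beta+1$. In particular $\beta<\alpha$ and $\beta+1<s$. We must show that $b_n=O(\varepsilon^\omega)+o(\varepsilon^s)$.

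#### 4.2.1 Extension to the line

Let $p$ be the Taylor polynomial of $r_0$ at $0$. Extend $r_0-p$ to a function $f\in\mathscr C^\beta(\mathbb R)$ with compact support in $[0,\infty)$. Extend $w$ by constants. Extend $ce^p$ to a function $\kappa\in\mathscr C^{\beta+1}(\mathbb R)$ with $\inf|\kappa|>0$.

Let $q$ be the polynomial with $q(0)=\gamma(0)$ whose derivative is the Taylor polynomial of $\kappa$ at $0$. Extend $\kappa-q'$ from $[0,\tau]$ to a function $R\in\mathscr C^{\beta+1}(\mathbb R)$ with compact support in $[0,\infty)$. By modifying $R$ to the right of $\tau$, we arrange that
$$F=\kappa(e^f-1)+R$$
has integral zero over $\mathbb R$. Then $\hat\gamma(t)=\int_0^tF$ belongs to $\mathscr C^{\beta+1}(\mathbb R)$, vanishes for $t\le0$, and equals $\gamma-q$ on $[0,\tau]$.

Lemma 3 provides a $\beta$-smoothing $h$ of $f$ and a $(\beta+1)$-smoothing $g$ of $\hat\gamma$ such that
$$\varepsilon^{2s}Ah=w(1-e^{h-f}),\qquad \varepsilon^{2s}Ag=w_\varepsilon(\hat\gamma-g).\tag{10}$$
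Set
$$u=\varepsilon^{2s}Ah,\qquad y=\varepsilon^sD^sh,\qquad v_1=\hat\gamma-g,\qquad v_2=\varepsilon^sD^sg.$$
Uniformly on $\mathbb R$, the functions $u,y$ are $O(\varepsilon^\beta)$ and the functions $v_1,v_2$ are $O(\varepsilon^{\beta+1})$.

#### 4.2.2 Removing the boundary

We claim that
$$b_n=\int(v_1u+v_2y)+O(\varepsilon^\omega)+o(\varepsilon^s).\tag{11}$$
Let $\bar h,\bar g$ be the cut-off functions of Section 5.3. By Lemma 5(b) and (20), $r_n=p+\bar h+\varphi$ with $\|\varphi\|_n\lesssim\varepsilon^{\beta+1/2}$ and $\|\varphi\|_\infty\lesssim\varepsilon^\beta$. Consequently
$$u_n=w(1-e^{\bar h-f})-w_\varepsilon\varphi+O(\varepsilon^\nu|\varphi|).$$
Apply (9) with $q+\bar g$. The terms of $\mathcal E$ involving $p$ or $q$ are $O(\varepsilon^{s+\beta})$, so
$$\begin{aligned}b_n={}&\Big[\int(\hat\gamma-\bar g)w(1-e^{\bar h-f})+\mathcal E(\bar h,\bar g)\Big]\\&+\Big[\mathcal E(\bar g,\varphi)-\int w_\varepsilon(\hat\gamma-\bar g)\varphi\Big]+O(\varepsilon^\omega)+o(\varepsilon^s).\end{aligned}$$
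By (22) and $s>1$, the first bracket equals $\int(v_1u+v_2y)+O(\varepsilon^{2\beta+2})$.

For the second bracket we use (10), Lemma 4 and $\|g-\bar g\|_{L^2(0,\tau)}\lesssim\varepsilon^{\beta+3/2}$. They give the bound $O(\varepsilon^{\sigma+\beta+1})$ for any $\sigma\le\beta+1$ with $0<\sigma<\alpha$. If $\beta+1<\alpha$, take $\sigma=\beta+1$ to get $O(\varepsilon^{2\beta+2})$. Otherwise take $\sigma=\alpha-1/4$ to get $o(\varepsilon^s)$. This proves (11).

#### 4.2.3 The cancellation

The integrand in (11) is of order $\varepsilon^{2\beta+1}$. We show that it is a derivative up to smaller terms. Put
$$m=\kappa e^f,\qquad\tilde F=\kappa_\varepsilon(e^h-1)+R_\varepsilon .$$
Lemma 6 gives, uniformly on $\mathbb R$,
$$\varepsilon^{2s}A\tilde F=mu+O(\varepsilon^{\beta+\nu}),\qquad\varepsilon^sD^s\tilde F=my+O(\varepsilon^{\beta+\nu}).\tag{12}$$
The first equation in (10) implies
$$mu=w\kappa(e^f-e^h)=w(F-\tilde F)+O(\varepsilon^{\beta+1}).\tag{13}$$
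Therefore $(w_\varepsilon+\varepsilon^{2s}A)\tilde F=w_\varepsilon F+O(\varepsilon^{\beta+\nu})$. Differentiating the second equation in (10) gives
$$(w_\varepsilon+\varepsilon^{2s}A)g'=w_\varepsilon F+w_\varepsilon'v_1=w_\varepsilon F+O(\varepsilon^{\beta+\nu}).$$
By Lemma 3(a), $g'-\tilde F=O_{2s}(\varepsilon^{\beta+\nu})$. Together with (12) and (13), this yields
$$v_1'=\frac mw\,u+O(\varepsilon^{\beta+\nu}),\qquad v_2'=my+O(\varepsilon^{\beta+\nu}).$$
As $|m|$ is bounded away from zero,
$$\int(v_1u+v_2y)=\frac12\int\Big\{\frac wm(v_1^2)'+\frac1m(v_2^2)'\Big\}+O(\varepsilon^\omega).$$
The coefficients $w/m$ and $1/m$ belong to $\mathscr C^\nu$. Replacing them by their mollifications costs $O(\varepsilon^\nu\varepsilon^{2\beta+1})$. An integration by parts then bounds the integral by a multiple of $\varepsilon^{2\beta+2}(1+\varepsilon^{\nu-1})$. Both quantities are $O(\varepsilon^\omega)$. □

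### 4.3 Proof of Theorem 2(ii)

We first construct a perturbation that creates a bias at one sample size, and then add such perturbations along a sparse sequence.

#### 4.3.1 One wave packet

Let $r_*\in C^\infty[0,\tau]$. A star marks quantities computed with $r_*$ as the true log-hazard. Fix a nonzero, nonnegative $\chi\in C_c^\infty(0,\tau)$, a real trigonometric polynomial $\psi$ with mean zero, and $\rho_0>0$. Put
$$\rho=\rho_0\varepsilon^\beta,\qquad h(t)=\rho\chi(t)\psi(t/\varepsilon),\qquad u=\varepsilon^{2s}Ah,\qquad U=-\varepsilon^{2s}\partial^{-1}Ah,$$
where $\partial^{-1}A$ has symbol $|\xi|^{2s}/(i\xi)$. Thus $U'=-u$.

For $k\neq0$, Taylor expansion of the symbol at $k/\varepsilon$ gives
$$D^s(\chi e^{ikt/\varepsilon})\sim e^{ikt/\varepsilon}\sum_{j\ge0}\binom sj(ik/\varepsilon)^{s-j}\chi^{(j)},\tag{14}$$
to all orders in $\varepsilon$ and in every $C^N(\mathbb R)$. There are corresponding expansions for $u$ and $U$. Up to errors $O(\varepsilon^N)$, with $N$ arbitrary, these functions are supported in $\operatorname{supp}\chi$ and have primitives of the same form, smaller by a factor $\varepsilon$.

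At sample size $n$ we take as true hazard
$$\lambda=e^{r_*+h}+u/M_*,\qquad r=\log\lambda .\tag{15}$$
This choice makes $r_*+h$ nearly solve (3). Since $r-r_*=\log(e^h+u/w_*)$, for each $k$ and all sufficiently small $\varepsilon$,
$$\|(r-r_*)^{(k)}\|_\infty\le C_k\,\varepsilon^{\beta-k}.\tag{16}$$
Here $C_k$ depends on $r_*$ only through a bound on $\|r_*\|_\infty$, because terms containing derivatives of $r_*$ have an extra factor $\varepsilon$. In particular $r$ is bounded in $\mathscr C^\beta$. Unstarred quantities now refer to the truth (15).

**Lemma 2** *If $\zeta$ is bounded in $\mathscr C^B[0,\tau]$ and $0<B<s$, then*
$$\int\zeta u_n=\int\zeta u+O\big(\varepsilon^B(\rho^2\varepsilon+\rho^3+\varepsilon^s)\big).$$

*Proof* Represent $h$ by the pair $(D^sh,0)$. We first check that, for every $N$,
$$\Big|\mathcal E(h,\varphi)-\int u\varphi\Big|\lesssim\varepsilon^N\|\varphi\|_n.\tag{17}$$
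By (14), we may multiply $D^sh$ by a cutoff in $C_c^\infty(0,\tau)$ equal to one near $\operatorname{supp}\chi$, with negligible error. For $\varphi=I^sz$, (17) then follows from Fubini's theorem and (F3). For the polynomial part of $\varphi$, it follows from (20) and the fact that $\int ut^k$ is smaller than any power of $\varepsilon$.

Integrating (15) gives $\Lambda-\Lambda_*=O(\rho\varepsilon+\rho^2)$. By (2), the same bound holds for $M-M_*$. Hence
$$M(\lambda-e^{r_*+h})=uM/M_*=u+O(\rho^2\varepsilon+\rho^3).$$
Also $|\mathcal E(r_*,\varphi)|\lesssim\varepsilon^s\mathcal E(\varphi,\varphi)^{1/2}$. The function $r_n$ is bounded by Lemma 5(b), so Lemma 5(a) gives
$$\|r_n-r_*-h\|_n+\|u_n-u\|_2\lesssim\rho^2\varepsilon+\rho^3+\varepsilon^s .$$
Choose $g$ approximating $\zeta$ as in (21). By (3), $\int\zeta u_n=\int(\zeta-g)u_n+\mathcal E(r_n,g)$. Up to the stated error this equals $\int(\zeta-g)u+\mathcal E(h,g)$, and (17) concludes the proof. □

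#### 4.3.2 The bias of a packet

Since $s\ge\omega$, Lemma 2 with $\zeta=\gamma$ and $B=\beta+1$ gives $b_n=\int\gamma u+o(\varepsilon^\omega)$. Recall that $\gamma'=c\lambda$ with $c=Q'(\Lambda)$, and note that $c\to c_*$ in $C^1$. Integration by parts and (15) give
$$b_n=\frac12\int(c/M_*)'U^2+\int c\lambda_*U+\int c\lambda_*Uh+\frac12\int c\lambda_*Uh^2+o(\varepsilon^\omega).$$
Here we expanded $e^h$, whose remainder contributes $O(\rho^4\varepsilon)=o(\varepsilon^\omega)$. Call the four terms $J_1,\dots,J_4$.

Let $\psi_1$ be the mean-zero primitive of $A\psi$. Then $U=-\rho\varepsilon\chi\psi_1(t/\varepsilon)+O(\rho\varepsilon^2)$. For $\psi=\cos$ we need one more term:
$$U=-\rho\varepsilon\chi\sin(t/\varepsilon)+(2s-1)\rho\varepsilon^2\chi'\cos(t/\varepsilon)+O(\rho\varepsilon^3).$$

*The term $J_1$.* It is $O(\rho^2\varepsilon^2)$. For $\psi=\cos$,
$$\frac{J_1}{\rho^2\varepsilon^2}\to\frac14\int\chi^2(c_*/M_*)' .$$

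*The term $J_2$.* For a smooth function $\Theta(t,x)$,
$$\frac d{dt}\Theta(t,\Lambda)=(\partial_t\Theta+\lambda_*\partial_x\Theta)(t,\Lambda)+\partial_x\Theta(t,\Lambda)\,(\lambda-\lambda_*).$$
The first summand has the same form as $\Theta(t,\Lambda)$, and the second is $O(\rho)$. Starting from $\Theta=Q'(x)\lambda_*(t)$, integrate by parts repeatedly, each time treating the first summand again. With $U_1=O(\rho\varepsilon^2)$ the oscillating primitive of $U$, we get
$$J_2=-\int U_1Q''(\Lambda)\lambda_*(\lambda-\lambda_*)+O(\rho^2\varepsilon^3)=O(\rho^2\varepsilon^2).$$
For $\psi=\cos$, the leading terms of $U_1$ and $\lambda-\lambda_*$ are $\rho\varepsilon^2\chi\cos(t/\varepsilon)$ and $\rho\chi(\lambda_*+1/M_*)\cos(t/\varepsilon)$. Hence
$$\frac{J_2}{\rho^2\varepsilon^2}\to-\frac12\int\chi^2c_*'(\lambda_*+1/M_*).$$

*The term $J_3$.* The product $\psi\psi_1$ has mean zero, and $(\chi^2c\lambda_*)'$ converges uniformly. One integration by parts and the Riemann–Lebesgue lemma show that the leading term of $U$ contributes $o(\rho^2\varepsilon^2)$. Thus $J_3=O(\rho^2\varepsilon^2)$. For $\psi=\cos$,
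$$\frac{J_3}{\rho^2\varepsilon^2}\to\frac{2s-1}2\int c_*\lambda_*\chi\chi'=-\frac{2s-1}4\int\chi^2(c_*\lambda_*)' .$$

*The term $J_4$.* Averaging gives
$$\frac{J_4}{\rho^3\varepsilon}\to-\frac12\operatorname{mean}(\psi^2\psi_1)\int c_*\lambda_*\chi^3 .$$

If $\beta<1$, then $\rho^2\varepsilon^2=o(\rho^3\varepsilon)$. We choose $\psi(x)=\cos x+\sin2x$, so that $\psi_1(x)=\sin x-2^{2s-1}\cos2x$ and $\operatorname{mean}(\psi^2\psi_1)=(1-4^{s-1})/2$. Therefore
$$\varepsilon^{-\omega}b_n\to\rho_0^3\,\frac{4^{s-1}-1}4\int c_*\lambda_*\chi^3 .\tag{18}$$
This limit is nonzero, because $s>1$ and $c_*$ never vanishes.

If $\beta>1$, then $J_4$ is negligible. We choose $\psi=\cos$ and obtain
$$\varepsilon^{-\omega}b_n\to\frac{\rho_0^2}4\int\chi^2\Big\{\Big(\frac{c_*}{M_*}\Big)'-(2s-1)(c_*\lambda_*)'-2c_*'\Big(\lambda_*+\frac1{M_*}\Big)\Big\}.\tag{19}$$
The expression in braces is $-(2s-1)c_*\lambda_*r_*'$ plus a quantity bounded in terms of $\|r_*\|_\infty$. Every open ball of $C[0,\tau]$ contains smooth functions with arbitrarily large derivative at a given interior point. It therefore contains an $r_*$ for which (19) is nonzero, with a suitable $\chi$.

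#### 4.3.3 A fixed log-hazard

For fixed $\chi$, the limits (18) and (19) are continuous in $r_*$ for the supremum norm. For (19), integrate the middle term by parts to see this. Fix $K'>0$. Inside any open ball of $C[0,\tau]$, we can thus find a smaller open ball $\mathcal U$, together with $\chi$ and $\rho_0$, such that the relevant limit exceeds $2K'$ in absolute value at every smooth $r_*\in\mathcal U$.

For fixed $n$, the bias $b_n$ is also continuous in the true log-hazard for the supremum norm. Indeed, $w$, $M$ and $\gamma$ depend continuously on it, and so does $r_n$, by strong concavity on $\mathbb H$.

Start from a smooth $r^0\in\mathcal U$. Define $r^j$ by (15) with $r_*=r^{j-1}$ and sample size $n_j$, and let $\varepsilon_j$ be the corresponding scale. Choose $n_j$ so large that:

- $r^j\in\mathcal U$, $\varepsilon_j\le\varepsilon_{j-1}/2$, and (16) holds for $k\le\lceil\beta\rceil$;
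- $|b_{n_j}(r^j)|>2K'\varepsilon_j^\omega$;
- $|b_{n_i}(r^j)-b_{n_i}(r^{j-1})|\le2^{-j}K'\varepsilon_i^\omega$ for all $i<j$.

The constants in (16) are uniform over $\mathcal U$. With $k=\lfloor\beta\rfloor$, the sequence $r^j$ therefore converges in $C^k$ to a function $r_0$. Since $\beta$ is not an integer,
$$|r_0^{(k)}(t)-r_0^{(k)}(t')|\lesssim|t-t'|+\sum_j\varepsilon_j^{\beta-k}\min\Big(1,\frac{|t-t'|}{\varepsilon_j}\Big)\lesssim|t-t'|^{\beta-k}.$$
Thus $r_0\in\mathscr C^\beta\cap\overline{\mathcal U}$, and $|b_{n_j}(r_0)|\ge K'\varepsilon_j^\omega$ for all $j$. As $K'$ is arbitrary, Theorem 1 gives the result. □

### 4.4 Proof of Theorem 3(ii)

Take $\theta_0=0$, $Z$ uniform on $[-1,1]$, and
$$\bar G_z(t)=\Big(1-\frac t{2\tau}\Big)\big(1+3z\gamma(t)\big),$$
where $\gamma$ is any function with $\gamma(0)=0$ and sufficiently small $C^1$ norm. This defines a censoring law with the stated properties. By (2), the least favourable direction is $\gamma$, and $M=(1-t/(2\tau))e^{-\Lambda_0}$ does not depend on $\gamma$. Section 4.3.1 therefore applies without change.

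Given smooth $r_*$ and $\gamma_*$, use (15) with $\psi=\cos$ and $\rho_0=1$, and put $\gamma=\gamma_*+\varepsilon^B\chi\cos(t/\varepsilon)$. As $s\ge\beta+B$, Lemma 2 and (14) give
$$\varepsilon^{-\beta-B}b_n\to\frac12\int\chi^2 .$$
The perturbation of $\gamma$ tends to zero in $C^1$ because $B>1$. Applying the induction of Section 4.3.3 to the pair $(r,\gamma)$, starting from $(0,0)$, yields $r_0\in\mathscr C^\beta$ and $\gamma\in\mathscr C^B$ with $b_{n_j}\gtrsim\varepsilon_j^{\beta+B}$. □

## 5 Appendix: tools for the Riemann–Liouville prior

Functions in this section may depend on $\varepsilon$. All bounds are uniform for small $\varepsilon$.

### 5.1 Fractional derivatives

Let $D^a$ and $\bar D^a$ be the Fourier multipliers $(i\xi)^a$ and $(-i\xi)^a$, and put $A=\bar D^sD^s$. Their kernels are sums of a compactly supported distribution and an integrable function, so they act on bounded functions. Let $I^a$ and $\bar I^a$ be the left and right fractional integrals.

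We write $d=O_b(\rho)$ if $d(\varepsilon\,\cdot)/\rho$ is bounded in the Hölder–Zygmund space $B^b_{\infty,\infty}(\mathbb R)$. We write $f_\varepsilon$ for the mollification of $f$ at scale $\varepsilon$, by a fixed kernel in $C_c^\infty(0,1)$ with integral one and sufficiently many vanishing moments.

We use the following standard facts [16, 18]. Here $\mathcal D$ is any of the multipliers above, of order $a>0$.

**(F1)** The kernel of $\mathcal D$ is $O(|x|^{-1-a})$ away from zero. If $d=O_{a+b}(\rho)$ with $b>0$, then $\varepsilon^a\mathcal Dd=O_b(\rho)$ and
$$|\varepsilon^a\mathcal Dd(t)|\lesssim\rho\,\{1+\operatorname{dist}(t,\operatorname{supp}d)/\varepsilon\}^{-a}.$$

**(F2)** If $\|d\|_\infty+\|\varepsilon^{2s}Ad\|_\infty\lesssim\rho$, then $d=O_{2s}(\rho)$. If in addition $\varepsilon^{2s}Ad=O_b(\rho)$, then $d=O_{2s+b}(\rho)$.

**(F3)** On functions whose support is bounded on the left, $I^bD^a=D^{a-b}$, where $D^{-b}=I^b$. These operators do not enlarge the support to the left. The mirror statements hold for $\bar I$ and $\bar D$.

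**(F4)** If $f$ is bounded in $\mathscr C^\sigma(\mathbb R)$, then $f-f_\varepsilon=O_\sigma(\varepsilon^\sigma)$ and $\|f_\varepsilon'\|_\infty\lesssim\varepsilon^{(\sigma\wedge1)-1}$. If $a>\sigma$, then $\varepsilon^a\mathcal Df_\varepsilon=O_b(\varepsilon^\sigma)$ for every $b$.

### 5.2 The reproducing kernel Hilbert space

The space $\mathbb H$ consists of the functions $\varphi=I^sz+\sum_{k\le\lceil\alpha\rceil}p_kt^k$ with $z\in L^2(0,\tau)$. Its squared norm is the minimum of $\Gamma(s)^{-2}\|z\|_2^2+|p|^2$ over such representations, see [19].

Representations need not be unique. In the deterministic estimates we therefore work with the pairs $(z,p)$, and use the same letter for a pair and the function it represents. Set
$$\mathcal E(\varphi,\tilde\varphi)=\varepsilon^{2s}\int z\tilde z+n^{-1}p\cdot\tilde p,\qquad\|\varphi\|_n^2=\|\varphi\|_2^2+\mathcal E(\varphi,\varphi).$$
Maximizing over pairs yields the minimal representation of $r_{n,\theta}$. Equation (3) then holds for every pair $\varphi$, with right side $\mathcal E(r_{n,\theta},\varphi)$.

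The operator $I^s$ maps $L^2(0,\tau)$ boundedly into the Sobolev space $H^s(0,\tau)\subset B^\alpha_{\infty,\infty}$. The Gagliardo–Nirenberg inequality gives $\|\varphi^{(k)}\|_\infty\lesssim\varepsilon^{-k-1/2}\|\varphi\|_n$ for integers $0\le k<\alpha$. For these $k$ we have $p_k=\varphi^{(k)}(0)/k!$. For the others we use $|p_k|\le\sqrt n\|\varphi\|_n$. Thus
$$\|\varphi\|_\infty\lesssim\varepsilon^{-1/2}\|\varphi\|_n,\qquad|p_k|\lesssim\varepsilon^{-\min(k+1/2,\,s)}\|\varphi\|_n.\tag{20}$$

Every fixed $q\in C^\infty[0,\tau]$ belongs to $\mathbb H$, so $\mathcal E(q,q)^{1/2}\lesssim\varepsilon^s$. If $\zeta$ is bounded in $\mathscr C^\sigma[0,\tau]$ with $0<\sigma<s$, there is $g\in\mathbb H$ such that
$$\|\zeta-g\|_\infty+\mathcal E(g,g)^{1/2}\lesssim\varepsilon^\sigma.\tag{21}$$
To construct $g$, subtract the Taylor polynomial of $\zeta$ at $0$, extend the difference to the line so that it vanishes on the left, mollify, and add the polynomial back. The bound follows from (F3) and (F4).

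### 5.3 The penalized problem on the line

A *weight* is a function that is bounded in $\mathscr C^\nu(\mathbb R)$ and bounded below by a positive constant.

Let $0<\sigma<s$, and let $f$ be bounded in $\mathscr C^\sigma(\mathbb R)$ and vanish on $(-\infty,0]$. We call $h$ a *$\sigma$-smoothing of $f$* if $h=f_\varepsilon+O_{2s+\eta}(\varepsilon^\sigma)$ for some $\eta>0$. It is then also a $\sigma'$-smoothing for $\sigma'<\sigma$. By (F1) and (F4),
$$\|h-f\|_\infty\lesssim\varepsilon^\sigma,\qquad\varepsilon^sD^sh=O_{s+\eta}(\varepsilon^\sigma).$$

Fix a smooth $\chi_0$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\bar h(t)=\chi_0(t/\varepsilon)h(t)$, represented by the pair $(D^s\bar h,0)$. Since $f=O(\varepsilon^\sigma)$ on $(-\infty,3\varepsilon]$, the difference $h-\bar h$ is $O_{2s+\eta}(\varepsilon^\sigma)$. By (F1), for $t\ge0$,
$$|h-\bar h|(t)\lesssim\varepsilon^\sigma\mathbf 1_{t\le2\varepsilon},\qquad|\varepsilon^sD^s(h-\bar h)|(t)\lesssim\varepsilon^\sigma(1+t/\varepsilon)^{-s}.\tag{22}$$

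**Lemma 3** *Let $w$ be a weight and let $\varepsilon$ be small.*

*(a) The operator $L=w+\varepsilon^{2s}A$ is a bijection from $\{d\in C_b(\mathbb R):Ad\in C_b(\mathbb R)\}$ onto $C_b(\mathbb R)$. If $\|Ld\|_\infty\lesssim\rho$, then $d=O_{2s}(\rho)$.*

*(b) For $f$ as above, each of the equations $\varepsilon^{2s}Ah=w(1-e^{h-f})$ and $\varepsilon^{2s}Ah=w(f-h)$ has a solution that is a $\sigma$-smoothing of $f$.*

*Proof* (a) The function $(1+|\xi|^{2s})^{-1}$ belongs to $H^1(\mathbb R)$, so its inverse Fourier transform is integrable. The kernel $k_t$ with transform $(w(t)+|\varepsilon\xi|^{2s})^{-1}$ is a rescaling of it, at a scale of order $\varepsilon$ and with bounded $L^1$ norm. We have
$$d(t)=(k_t*Ld)(t)+\big(k_t*[(w(t)-w)d]\big)(t).$$
By uniform continuity of $w$, the last term is $o(1)\|d\|_\infty$, uniformly in $t$. Hence $\|d\|_\infty\lesssim\|Ld\|_\infty$, and (F2) applies. The estimate is uniform along the segment joining $w$ to the constant weight $1$. For that weight $L$ is invertible, so the method of continuity gives surjectivity.

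(b) With $h=f_\varepsilon+d$, the first equation reads
$$Ld=-\varepsilon^{2s}Af_\varepsilon+w\,(1+d-e^{d+f_\varepsilon-f}).$$
By (a) and (F4), this defines a contraction of the ball $\|d\|_\infty\le C\varepsilon^\sigma$, for $C$ large and $\varepsilon$ small. The fixed point is $O_{2s}(\varepsilon^\sigma)$. The equation then gives $\varepsilon^{2s}Ad=O_\eta(\varepsilon^\sigma)$ for $0<\eta<\sigma\wedge\nu$, and (F2) concludes. The linear equation is solved directly by (a), with the same regularity argument. □

### 5.4 From the line to the interval

The next lemma shows that the endpoints cost no more than a layer of width $\varepsilon$, although the penalty is in general nonlocal.

**Lemma 4** *If $h$ is a $\sigma$-smoothing and $\sigma<\alpha$, then for every pair $\varphi=(z,p)$,*
$$\Big|\mathcal E(\bar h,\varphi)-\int(\varepsilon^{2s}Ah)\varphi\Big|\lesssim\varepsilon^{\sigma+1/2}\|\varphi\|_n .$$

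*Proof* Put $y=\varepsilon^sD^sh$, $y_1(t)=\chi_0((\tau-t)/\varepsilon)y(t)$ and $u_1=\varepsilon^s\bar D^sy_1$. By (22), (F1) and $s>1/2$,
$$\|\varepsilon^sD^s\bar h-y_1\|_{L^2(0,\tau)}+\|\varepsilon^{2s}Ah-u_1\|_{L^2(0,\tau)}\lesssim\varepsilon^{\sigma+1/2}.$$
Both $y_1$ and $u_1$ vanish to the right of $\tau$. Fubini's theorem and (F3) give $\int u_1I^sz=\varepsilon^s\int y_1z$. By (20), it remains to prove that
$$\Big|\int u_1t^k\,dt\Big|\lesssim\varepsilon^{\sigma+1/2+\min(k+1/2,\,s)},\qquad 0\le k\le\lceil\alpha\rceil.\tag{23}$$
The integral equals $k!\,\varepsilon^s(\bar D^{s-k-1}y_1)(0)$. If $k+1\le s$, it is $O(\varepsilon^{\sigma+k+1})$ by (F1), as required.

If $k+1>s$, it is a constant times $\varepsilon^s\int t^{k-s}y_1$. As $s-\sigma>1/2$, we can choose $\vartheta\in(0,1/2)$ with $s-\sigma+\vartheta>1$. The inhomogeneous Littlewood–Paley blocks $y^{[j]}$ of $y$ satisfy
$$\|y^{[j]}\|_\infty\lesssim\min(\varepsilon^s2^{j(s-\sigma)},\varepsilon^\sigma),$$
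and, for $0\le t\le\tau$,
$$\Big|\int_0^ty^{[j]}\Big|\lesssim\min(t,2^{-j})\|y^{[j]}\|_\infty\le t^\vartheta2^{-j(1-\vartheta)}\|y^{[j]}\|_\infty .$$
Sum over $j$. Since $|y_1|\lesssim\varepsilon^\sigma$ and $\int|y-y_1|\lesssim\varepsilon^{\sigma+1}$, the function $Y(t)=\int_0^ty_1$ satisfies
$$|Y(t)|\lesssim\varepsilon^{\sigma+1}\min\{t/\varepsilon,(t/\varepsilon)^\vartheta\}.$$
Let $a=\min(k-s,-1/2)$, so that $a>-1$ and $a+\vartheta<0$. Integration by parts gives
$$\Big|\int t^{k-s}y_1\Big|\lesssim|Y(\tau)|+\int t^{a-1}|Y(t)|\,dt\lesssim\varepsilon^{\sigma+1+a}.$$
This is (23). □

Put $\bar r=\log(w/M_\theta^{(0)})$, which equals $r_0$ when $\theta=\theta_0$. Then $r_{n,\theta}$ maximizes
$$\int w(r-e^{r-\bar r})-\tfrac12\mathcal E(r,r).$$

**Lemma 5** *Suppose that $w$, extended by constants, is a weight and that $\bar r$ is uniformly bounded.*

*(a) Let $\tilde r$ be a pair with $\|\tilde r\|_\infty\lesssim1$ such that, for all $\varphi$,*
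$$\Big|\int w(1-e^{\tilde r-\bar r})\varphi-\mathcal E(\tilde r,\varphi)\Big|\le\rho\|\varphi\|_n .$$
*If $\rho=o(\varepsilon^{1/2})$, or if $\|r_{n,\theta}\|_\infty\lesssim1$, then $\|r_{n,\theta}-\tilde r\|_n\lesssim\rho$.*

*(b) Let $\bar r$ be bounded in $\mathscr C^\sigma$ with $0<\sigma<\alpha$, and let $p$ be its Taylor polynomial at $0$. Let $f$ be an extension of $\bar r-p$ as in Section 5.3, and let $h$ solve the nonlinear equation of Lemma 3. Then*
$$\|r_{n,\theta}-p-\bar h\|_n\lesssim\varepsilon^{\sigma+1/2},\qquad\|r_{n,\theta}-\bar r\|_\infty+\mathcal E(r_{n,\theta},r_{n,\theta})^{1/2}\lesssim\varepsilon^\sigma .$$

*Proof* (a) If $r_{n,\theta}$ is bounded, subtract (3) and take $\varphi=r_{n,\theta}-\tilde r$. This gives $\|\varphi\|_n^2\lesssim\rho\|\varphi\|_n$.

If $\rho=o(\varepsilon^{1/2})$, then $\|\varphi\|_\infty\to0$ on the sphere $\|\varphi\|_n=C\rho$, by (20). On that sphere, passing from $\tilde r$ to $\tilde r+\varphi$ increases the objective by at most $\rho\|\varphi\|_n-c_0\|\varphi\|_n^2$, with $c_0>0$ independent of $C$. This is negative for $C$ large. By concavity the maximizer lies inside the sphere.

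(b) By Lemma 4, (22) and $\mathcal E(p,p)^{1/2}\lesssim\varepsilon^s$, part (a) applies to $\tilde r=p+\bar h$ with $\rho\asymp\varepsilon^{\sigma+1/2}$. The second estimate follows from the first, (20) and (22). □

### 5.5 A chain rule

**Lemma 6** *Let $\beta+1<s$, let $h$ be a $\beta$-smoothing of $f$, and let $\kappa,R\in\mathscr C^{\beta+1}(\mathbb R)$. Put $\tilde F=\kappa_\varepsilon(e^h-1)+R_\varepsilon$. For $(\mathcal D,a)=(D^s,s)$ or $(A,2s)$,*
$$\varepsilon^a\|\mathcal D\tilde F-\kappa e^f\,\mathcal Dh\|_\infty\lesssim\varepsilon^{\beta+\nu}.$$

*Proof* Fix $t$; all bounds below are uniform in $t$. Call a function *regular* if it is bounded in every $C^N(\mathbb R)$. Write $d=O^t(\mu)$ if
$$|d(x)|\lesssim\min(1,\varepsilon+|x-t|)^\mu\quad\text{for all }x,$$
and $\varepsilon^{-\mu}d(t+\varepsilon\,\cdot)$ is bounded in $B^{2s+\eta}_{\infty,\infty}[-2,2]$. The exponents $\mu$ add under multiplication.

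If $\mu<a$ and $d=O^t(\mu)$, then $\varepsilon^a\mathcal Dd(t)=O(\varepsilon^\mu)$. To see this, split $d$ by a cutoff at scale $\varepsilon$ around $t$. The near part is covered by (F1). The far part contributes at most a multiple of $\varepsilon^a\int_\varepsilon^\infty x^{\mu-1-a}dx\lesssim\varepsilon^\mu$. A regular function contributes $O(\varepsilon^a)$.

Let $P$ be the Taylor polynomial of $f$ at $t$, multiplied by a fixed cutoff centred at $t$. Then $P$ is regular, $P(t)=f(t)$, and $h=P+d$ with $d=O^t(\beta)$. Likewise $\kappa_\varepsilon=P_1+O^t(\beta+1)$ and $R_\varepsilon=P_2+O^t(\beta+1)$, where $P_1,P_2$ are regular and $P_1(t)=\kappa(t)$. Since $e^d-1-d=O^t(2\beta)$,
$$\tilde F=P_1(e^P-1)+P_2+P_1e^Pd+O^t(\beta+\nu).$$
Moreover $\{P_1e^P-\kappa(t)e^{f(t)}\}d=O^t(\beta+1)$. Thus $\tilde F-\kappa(t)e^{f(t)}h$ is a regular function plus $O^t(\beta+\nu)$. As $\beta+\nu<s\le a$, applying $\varepsilon^a\mathcal D$ at $t$ proves the lemma. □

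## References

1. Bony J-M (1981) Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. Ann Sci École Norm Sup 14:209–246
2. Brunel V-E (2026) Bernstein–von Mises theorem for log-concave posteriors. arXiv:2602.10256
3. Castillo I (2012) A semiparametric Bernstein–von Mises theorem for Gaussian process priors. Probab Theory Related Fields 152:53–99
4. Castillo I (2012) Semiparametric Bernstein–von Mises theorem and bias, illustrated with Gaussian process priors. Sankhya A 74:194–221
5. Castillo I, Rousseau J (2015) A Bernstein–von Mises theorem for smooth functionals in semiparametric models. Ann Statist 43:2353–2383
6. Constantin P, E W, Titi ES (1994) Onsager's conjecture on the energy conservation for solutions of Euler's equation. Comm Math Phys 165:207–209
7. Cox DD, O'Sullivan F (1990) Asymptotic analysis of penalized likelihood and related estimators. Ann Statist 18:1676–1695
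8. Eyink GL (1994) Energy dissipation without viscosity in ideal hydrodynamics I. Fourier analysis and local energy transfer. Physica D 78:222–240
9. Ghosal S, van der Vaart AW (2017) Fundamentals of nonparametric Bayesian inference. Cambridge University Press, Cambridge
10. Kim Y (2006) The Bernstein–von Mises theorem for the proportional hazard model. Ann Statist 34:1678–1700
11. Knapik BT, van der Vaart AW, van Zanten JH (2011) Bayesian inverse problems with Gaussian priors. Ann Statist 39:2626–2657
12. Ning BY-C, Castillo I (2024) Bayesian multiscale analysis of the Cox model. Bernoulli 30(2)
13. Prékopa A (1973) On logarithmic concave measures and functions. Acta Sci Math (Szeged) 34:335–343
14. Rivoirard V, Rousseau J (2012) Bernstein–von Mises theorem for linear functionals of the density. Ann Statist 40:1489–1523
15. Rosa P (2026) Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939
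16. Samko SG, Kilbas AA, Marichev OI (1993) Fractional integrals and derivatives. Gordon and Breach, Yverdon
17. Silverman BW (1984) Spline smoothing: the equivalent variable kernel method. Ann Statist 12:898–916
18. Triebel H (1983) Theory of function spaces. Birkhäuser, Basel
19. van der Vaart AW, van Zanten JH (2008) Reproducing kernel Hilbert spaces of Gaussian priors. IMS Collections 3:200–222
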